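\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\BO}{\mathcal{B}_{\Omega}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ru}{\mathsf{u}}
\newcommand{\ry}{\mathsf{y}}
\newcommand{\rz}{\mathsf{z}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Information Without Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lim and Franceschetti determined the Kolmogorov $\epsilon$-entropy per unit time of real, bandlimited signals of bounded energy, and bounded their zero-error capacity and their $(\epsilon,\delta)$-capacity. The three results are given a short, self-contained proof, in which a train of orthonormal pulses replaces the spectral theory of time-frequency limiting. The zero-error bounds become a corollary of the entropy formula, and the upper one improves. The volumes that define the $(\epsilon,\delta)$-capacity are taken, as in the original proof, in finite-dimensional subspaces that approximate the signals. When the approximation error vanishes and the dimension is asymptotic to the number of degrees of freedom, a supplementary argument shows that this capacity is given exactly by Shannon's formula, for every $0<\delta<1$.
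\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{hannon} pictured a signal of angular bandwidth $\Omega$, observed for $T$ seconds, as a point in a space of $N_0=\Omega T/\pi$ dimensions, and read the capacity of the Gaussian channel off the geometry of that space~\cite{shannon}. Kolmogorov and Tikhomirov measured classes of functions by packing and covering them, with no probability law on either signal or noise~\cite{KT}. For bandlimited signals of bounded energy, early estimates of this kind were made by Jagerman~\cite{jagerman}. Lim and Franceschetti~\cite{LF} then found the exact entropy per unit time, together with bounds on two notions of capacity that closely resemble Shannon's formula.

Their proof expands the signals in prolate spheroidal wave functions. The signals then fill an ellipsoid, whose axes are controlled by the Landau--Widom eigenvalue asymptotics~\cite{LW} and which is covered using a theorem of Rogers~\cite{rogers63}. The simplest later argument that we know of, by Allard and B\"olcskei~\cite[Theorem~5]{AB}, concerns the entropy alone. It also takes an eigenvalue theorem and a sharp covering theorem as inputs.

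We prove the three results of~\cite{LF} without diagonalizing any operator and without quoting either input. Suitable translates of a single pulse are orthonormal, so their combinations of bounded energy fill a round ball. They also decay quickly, so observing an interval of time amounts to keeping a block of coordinates. The price is a small guard band and a small guard time, whose effect on rates per unit time can be made as small as we wish.

\subsection{Capacity and packing}

Zero-error communication requires disjoint noise balls of radius $\epsilon$ around the codewords. We need no separate analysis of this problem. A maximal packing gives a covering of radius $2\epsilon$, and a ball of fixed radius below $\sqrt2\,\epsilon$ holds a bounded number of codewords. The capacity per unit time therefore lies between two values of the entropy.

The $(\epsilon,\delta)$-capacity allows a fraction $\delta$ of the volume of the noise balls to be decoded incorrectly. For this quantity we keep the random coding and volume arguments of~\cite{LF}, and draw the codewords from a ball of pulse trains.

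\subsection{Entropy and covering}

The $\epsilon$-entropy counts the bits needed to describe every signal within distance $\epsilon$. The lower bound is a comparison of volumes. For the upper bound only the exponential order of the covering number of a ball matters, and this follows from the fact that a spherical cap has more area than its base.

Section~\ref{s:results} describes the results, Section~\ref{s:space} gives the definitions, and Section~\ref{s:app} draws some consequences. Section~\ref{s:proofs} contains the entire proof of the three results. The appendixes compare it with earlier work, identify the classical ideas it uses, and close the gap between the bounds on the $(\epsilon,\delta)$-capacity.

\section{Description of the results}
\label{s:results}

Signals are real, have angular bandwidth $\Omega$ and energy at most $E$, and are observed on an interval of length $T\to\infty$. The numbers $\Omega,E,\epsilon>0$ are fixed, and $\SNR=E/\epsilon^2$. Logarithms are in base two, $\log^+x=\max\{\log x,0\}$, and rates are in bits per second.

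\subsection{Capacity}

The zero-error capacity per unit time satisfies
\begin{equation}
\frac{\Omega}{\pi}\log^+\sqrt{\SNR/4}\le \bar C_{2\epsilon}\le\frac{\Omega}{\pi}\log^+\sqrt{\SNR/2}.
\label{r:zero}
\end{equation}
This contains \cite[Theorem~4]{LF}, whose upper bound has $1+\sqrt{\SNR/2}$ inside the logarithm.

The $(\epsilon,\delta)$-capacity requires a finite-dimensional space in which to measure volume. Take any subspaces, of dimension about $\kappa N_0$, that approximate the signals with vanishing error. Then, for $0<\delta<1$,
\begin{equation}
\frac{\Omega}{\pi}\log\sqrt{\SNR}\le\bar C_\epsilon^\delta\le\kappa\frac{\Omega}{\pi}\log\bigl(1+\sqrt{\SNR}\bigr).
\label{r:delta}
\end{equation}
Taking $\kappa=1$, or letting $\kappa\downarrow1$ as is done in~\cite{LF}, gives \cite[Theorem~5]{LF}. Appendix~\ref{a:exact} shows that for $\kappa=1$ the exact value is $(\Omega/\pi)\log\sqrt{1+\SNR}$.

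\subsection{Entropy}

The entropy per unit time is
\begin{equation}
\bar H_\epsilon=\frac{\Omega}{\pi}\log^+\sqrt{\SNR}.
\label{r:entropy}
\end{equation}
This is \cite[Theorem~6]{LF}. The positive part, omitted there, is needed when $\epsilon>\sqrt E$, since a single ball then covers all signals.

\subsection{Summary}

Table~\ref{t:summary} sets these results beside the original ones.

\begin{table}[t]
\caption{Rates in units of $\Omega/\pi$, for $0<\delta<1$ and $\kappa=1$.\protect\\ Starred entries use Appendix~\ref{a:exact}.}
\label{t:summary}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|ll}
\hline\hline
 & Reference \cite{LF} & This paper\\
\hline
$\bar C_{2\epsilon}$, lower & $\log\sqrt{\SNR/4}$ & $\log^+\sqrt{\SNR/4}$\\
$\bar C_{2\epsilon}$, upper & $\log(1+\sqrt{\SNR/2})$ & $\log^+\sqrt{\SNR/2}$\\
$\bar C_\epsilon^\delta$, lower & $\log\sqrt{\SNR}$ & $\log\sqrt{1+\SNR}\ {}^*$\\
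$\bar C_\epsilon^\delta$, upper & $\log(1+\sqrt{\SNR})$ & $\log\sqrt{1+\SNR}\ {}^*$\\
$\bar H_\epsilon$ & $\log\sqrt{\SNR}$ & $\log^+\sqrt{\SNR}$\\
\hline\hline
\end{tabular}
\end{table}

\section{The signals' space}
\label{s:space}

\subsection{Bandlimited functions of bounded energy}

Put $r=\sqrt E$, $I=[-T/2,T/2]$, and $N_0=\Omega T/\pi$. We write $\|\cdot\|_2$ for the norm of the real space $L^2(\RR)$, and
\[
\|f\|=\|f\one_I\|_2\le\|f\|_2
\]
for the norm of the observed part of $f$. The space $\cX=L^2(I)$ is embedded in $L^2(\RR)$ by extending functions by zero. With $\hat f(\omega)=\int f(t)e^{-j\omega t}dt$, the signals form the set
\[
\BO=\{f:\ \|f\|_2\le r,\ \ \hat f(\omega)=0\text{ for }|\omega|>\Omega\}.
\]
Distances between signals are measured by $\|\cdot\|$. Since $\BO$ is convex and weakly compact in $L^2(\RR)$, its restriction to $I$ is a closed convex subset of $\cX$.

\subsection{$\epsilon$-entropy and $\epsilon$-capacity}

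Let $L_\epsilon$ be the least number of closed balls of radius $\epsilon$, centered in $\BO$, that cover $\BO$. Let $M_{2\epsilon}$ be the greatest number of signals whose mutual distances exceed $2\epsilon$. The rates $\bar H_\epsilon$ and $\bar C_{2\epsilon}$ are the limiting values of $T^{-1}\log L_\epsilon$ and $T^{-1}\log M_{2\epsilon}$.

We do not assume that limits exist. Lower bounds on rates are proved for the lower limit, upper bounds are proved for the upper limit, and an equality asserts convergence.

\subsection{$(\epsilon,\delta)$-capacity}

The definition in~\cite{LF} speaks of volume in $\cX$, which has no Lebesgue measure. The proof there computes volumes in finite-dimensional approximating subspaces, and we make this part of the definition.

For each $T$, let $\cW\subset\cX$ be a subspace of finite dimension $N$, and let $P$ be the orthogonal projection of $L^2(\RR)$ onto it. We call this family \emph{admissible} if
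\[
\nu:=\sup_{f\in\BO}\|f-Pf\|\to0,\qquad
\kappa:=\limsup_{T\to\infty}\frac{N}{N_0}<\infty.
\]
Given a codebook $f_1,\dots,f_M\in\BO$, let $\mathcal S^i$ be the closed ball of radius $\epsilon$ about $Pf_i$ in $\cW$. Let $\mathcal D^i$ consist of the points of $\mathcal S^i$ that are at least as close to some $Pf_l$, $l\ne i$, as to $Pf_i$. The error measure is
\[
\Delta=\frac1M\sum_{i=1}^M\frac{\vol(\mathcal D^i)}{\vol(\mathcal S^i)}.
\]
We write $M_\epsilon^\delta$ for the greatest size of a codebook with $\Delta\le\delta$, and $\bar C_\epsilon^\delta$ for the limiting value of $T^{-1}\log M_\epsilon^\delta$.

The proof of \cite[Theorem~5]{LF} identifies the capacity of $\BO$ with the one computed in the admissible family spanned by the first $\kappa N_0$ prolate functions, where $\kappa>1$ is arbitrary. Our bounds hold for every admissible family. Lemma~\ref{l:pulses}(b) below supplies one with $\kappa\le\theta$ for any $\theta>1$, and letting $\theta\downarrow1$ slowly with $T$ gives one with $\kappa=1$. Some limit on the dimension is necessary: if $T$ is fixed and $\cW$ grows without bound, the error measure of any fixed codebook of distinct points of $\cW$ tends to zero, by (\ref{e:moment}) below.

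\subsection{Technical approach}

We show that $\BO$ contains a Euclidean ball of radius $r$ and dimension a little below $N_0$, whose elements lie almost entirely in $I$. We also show that on $I$ it is almost contained in a ball of radius $r$ and dimension a little above $N_0$. The first ball gives all three lower bounds. Covering the second gives the upper bounds on entropy and zero-error capacity. The remaining upper bound is a count of volume in $\cW$.

\section{Applications}
\label{s:app}

The codewords that give the lower bound in (\ref{r:delta}) are finite, amplitude-modulated trains of one pulse, whose shape does not depend on $T$. Ordinary pulse amplitude modulation with a small roll-off therefore approaches this rate.

Comparing (\ref{r:zero}) with (\ref{r:delta}) shows that a positive error measure strictly increases capacity whenever $\SNR>1$. In~\cite{LF} this conclusion required $\sqrt{\SNR}>2+\sqrt2$. Theorem~\ref{t:exact} extends it to every $\SNR>0$.

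The error exponent of~\cite{LF} is also recovered. Let $0<R<(\Omega/\pi)\log\sqrt{\SNR}$ and $M=\lceil2^{TR}\rceil$. By (\ref{e:union}) below, the least error measure among codebooks of size $M$ satisfies
\[
\liminf_{T\to\infty}\frac1T\log\frac1\Delta\ge\frac\Omega\pi\log\sqrt{\SNR}-R.
\]

\section{All the proofs}
\label{s:proofs}

We need two lemmas. The first produces the two balls, and the second covers a ball.

\begin{lemma}
\label{l:pulses}
Fix $\theta>1$. For each $T$ there are subspaces $\cU,\cV\subset L^2(\RR)$, of dimensions $m=N_0/\theta+O(1)$ and $n=\theta N_0+O(1)$, and a number $\mu$ that tends to zero as $T\to\infty$, with the following properties.
\begin{itemize}
\item[(a)] If $u\in\cU$ and $\|u\|_2\le r$, then $u\in\BO$ and $\|u-u\one_I\|_2\le\mu$.
\item[(b)] If $f\in\BO$, then $\|f-v\|\le\mu$ for some $v\in\cV$ with $\|v\|_2\le r$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
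Write $\theta=(1+\alpha)/(1-\alpha)$ with $0<\alpha<1$. Take a smooth even function $\chi$ that is positive on $[-\pi,\pi]$ and zero for $|\omega|\ge(1+\alpha)\pi$. Define a real, rapidly decreasing pulse $\varphi$ by
\[
\hat\varphi(\omega)=\chi(\omega)\Bigl(\sum_{l\in\mathbb Z}\chi(\omega+2\pi l)^2\Bigr)^{-1/2}.
\]
Since $\sum_l\hat\varphi(\omega+2\pi l)^2=1$, the integer translates of $\varphi$ are orthonormal, by Plancherel's theorem. Moreover, $\hat\varphi=1$ for $|\omega|\le(1-\alpha)\pi$. If $\hat f$ is supported in this interval, then $\hat f$ equals $\hat\varphi$ times the $2\pi$-periodization of $\hat f$, and the Fourier series of the periodization expands $f$ in the translates of $\varphi$.

Rescale to $\rho$ pulses per second, setting $\varphi_k(t)=\sqrt\rho\,\varphi(\rho t-k)$. These functions are orthonormal and have bandwidth at most $(1+\alpha)\pi\rho$. Their closed span contains every square-integrable function of bandwidth $(1-\alpha)\pi\rho$.

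Let $K=\rho T/2$ and $\tau(x)=\int_{|t|\ge x}\varphi(t)^2dt$. If $|k|\le K$, the energy of $\varphi_k$ outside $I$ is at most $\tau(K-|k|)$. If $|k|>K$, its energy inside $I$ is at most $\tau(|k|-K)$. Hence both sums
\[
\sum_{|k|\le(1-\alpha)K}\|\varphi_k-\varphi_k\one_I\|_2^2,
\qquad
\sum_{|k|>(1+\alpha)K}\|\varphi_k\|^2
\]
are at most $\sigma=2\sum_{i\ge0}\tau(\alpha K+i)$, which tends to zero as $T\to\infty$.

For (a), choose $\rho$ so that $(1+\alpha)\pi\rho=\Omega$, and let $\cU$ be spanned by the $\varphi_k$ with $|k|\le(1-\alpha)K$. For (b), choose $\rho$ so that $(1-\alpha)\pi\rho=\Omega$, let $\cV$ be spanned by the $\varphi_k$ with $|k|\le(1+\alpha)K$, and let $v$ be the corresponding partial sum of the expansion of $f$. The dimensions are as stated. In each case the squares of the coefficients sum to at most $r^2$, so the triangle and Cauchy--Schwarz inequalities bound the error by $r\sqrt\sigma$. Let $\mu$ be the larger of the two bounds.
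\end{IEEEproof}

\begin{lemma}
\label{l:cover}
Fix $0<a<s<r$. As $n\to\infty$, a ball of radius $r$ in $\RR^n$ can be covered by $O\bigl(n^2(r/a)^n\bigr)$ balls of radius $s$.
\end{lemma}

\begin{IEEEproof}
It suffices to cover the sphere $S$ of radius $r$ about the origin of $\RR^{n+1}$, and then delete the last coordinate. For $0<x<r$ and a unit vector $w$, call
\[
\{z\in S:\ \langle z,w\rangle\ge\sqrt{r^2-x^2}\}
\]
an $x$-cap. It lies in the ball of radius $x$ about $\sqrt{r^2-x^2}\,w$. It projects along $w$ onto an $n$-dimensional ball of radius $x$, so its area is at least $\beta_nx^n$, where $\beta_n$ is the volume of the unit ball in $\RR^n$. The area of $S$ is $(n+1)\beta_{n+1}r^n$, and $\beta_{n+1}\le2\beta_n$ because a unit ball fits in a cylinder of height two. An $x$-cap therefore occupies a fraction
\[
p(x)\ge\frac{(x/r)^n}{2n+2}
\]
of $S$.

Put $b=(s-a)/2$, and choose
\[
L=\Bigl\lceil\frac1{p(a)}\ln\frac1{p(b)}\Bigr\rceil=O\bigl(n^2(r/a)^n\bigr)
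\]
independent, uniformly oriented $a$-caps. The expected uncovered fraction of $S$ is $(1-p(a))^L<p(b)$. For some outcome, then, every $b$-cap contains a covered point. Each point of $S$ belongs to a $b$-cap, whose diameter is at most $2b$. So $L$ balls of radius $a+2b=s$ cover $S$.
\end{IEEEproof}

From now on $\theta,\cU,\cV,m,n,\mu$ are as in Lemma~\ref{l:pulses}, and $\ru$ is a random signal, uniform in the ball $\{u\in\cU:\|u\|_2\le r\}$. A ball of radius $x$ in $L^2(\RR)$ meets $\cU$, if at all, in a ball of radius at most $x$. Hence
\begin{equation}
\mathbb P(\|\ru-y\|_2\le x)\le(x/r)^m\quad\text{for all }y\in L^2(\RR).
\label{e:small}
\end{equation}

\subsection{Main theorem for entropy}

\begin{theorem}
\label{t:entropy}
For every $\epsilon>0$,
\[
\bar H_\epsilon=\frac\Omega\pi\log^+\frac{\sqrt E}{\epsilon}.
\]
\end{theorem}

\begin{IEEEproof}
If $\epsilon\ge r$, the ball about zero covers $\BO$. Suppose that $\epsilon<r$.

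\noindent\emph{Lower bound.}
If $\|\ru-c\|\le\epsilon$, then $\|\ru-c\one_I\|_2\le\epsilon+\mu$ by Lemma~\ref{l:pulses}(a). By (\ref{e:small}), each ball of a covering has probability at most $((\epsilon+\mu)/r)^m$, so
\[
L_\epsilon\ge\bigl(r/(\epsilon+\mu)\bigr)^m.
\]
Take logarithms, divide by $T$, and let $T\to\infty$ and then $\theta\downarrow1$.

\noindent\emph{Upper bound.}
Fix $0<a<s<\epsilon$, and cover the ball of radius $r$ in $(\cV,\|\cdot\|_2)$ as in Lemma~\ref{l:cover}. By Lemma~\ref{l:pulses}(b), for large $T$ every $f\in\BO$ satisfies $\|f-c\|\le s+\mu\le\epsilon$ for one of the centers $c$. Replace each center by the signal nearest to it in $\cX$. The signals form a closed convex set, so this does not increase the distance to any of them. Thus
\[
L_\epsilon=O\bigl(n^2(r/a)^n\bigr),
\]
and $\bar H_\epsilon\le\theta(\Omega/\pi)\log(r/a)$. Let $\theta\downarrow1$ and $a\uparrow\epsilon$.
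\end{IEEEproof}

\subsection{Main theorems for capacity}

\begin{theorem}
\label{t:zero}
For every $\epsilon>0$,
\[
\frac\Omega\pi\log^+\frac{\sqrt E}{2\epsilon}\le\bar C_{2\epsilon}\le\frac\Omega\pi\log^+\frac{\sqrt E}{\sqrt2\,\epsilon}.
\]
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{t:entropy}, it suffices to show, for $0<s<\sqrt2\,\epsilon$, that
\[
L_{2\epsilon}\le M_{2\epsilon}\le\frac{2\epsilon^2}{2\epsilon^2-s^2}\,L_s,
\]
and to let $s\uparrow\sqrt2\,\epsilon$ after $T\to\infty$.

\noindent\emph{Lower bound.}
A maximal set of signals with mutual distances above $2\epsilon$ is a $2\epsilon$-covering.

\noindent\emph{Upper bound.}
Suppose that a ball of radius $s$ contains $k\ge1$ signals of such a set, with displacements $g_1,\dots,g_k$ from its center. Then
\begin{align*}
4\epsilon^2k(k-1)&\le\sum_{i,l}\|g_i-g_l\|^2\\
&=2k\sum_i\|g_i\|^2-2\Bigl\|\sum_ig_i\Bigr\|^2\le2k^2s^2.
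\end{align*}
Hence $k\le2\epsilon^2/(2\epsilon^2-s^2)$. Apply this to each ball of a smallest $s$-covering.
\end{IEEEproof}

\begin{theorem}
\label{t:delta}
For every $\epsilon>0$, $0<\delta<1$, and admissible family,
\[
\frac\Omega\pi\log\frac{\sqrt E}{\epsilon}\le\bar C_\epsilon^\delta\le\kappa\frac\Omega\pi\log\Bigl(1+\frac{\sqrt E}{\epsilon}\Bigr).
\]
\end{theorem}

\begin{IEEEproof}
\emph{Lower bound.}
Take as codewords $M$ independent copies $\ru_1,\dots,\ru_M$ of $\ru$, which are almost surely distinct. Let $\rz$ be independent of them and uniform in the ball of radius $\epsilon$ about zero in $\cW$. By symmetry,
\[
\mathbb E\Delta=\mathbb P(P\ru_1+\rz\in\mathcal D^1).
\]
On this event, some $P\ru_l$ with $l\ne1$ is within $\epsilon$ of $P\ru_1+\rz$. Every codeword satisfies $\|\ru_i-P\ru_i\|_2\le\mu+\nu$. With $\ry=\ru_1+\rz$, it follows that
\begin{equation}
\|\ru_l-\ry\|_2\le\epsilon':=\epsilon+2(\mu+\nu)\quad\text{for some }l\ne1.
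\label{e:error}
\end{equation}
Each $\ru_l$ with $l\ne1$ is independent of $\ry$, so (\ref{e:small}) gives
\begin{equation}
\mathbb E\Delta\le(M-1)(\epsilon'/r)^m.
\label{e:union}
\end{equation}
Some codebook of size $\lceil\delta(r/\epsilon')^m\rceil$ therefore has $\Delta\le\delta$. Let $T\to\infty$, so that $\epsilon'\to\epsilon$, and then let $\theta\downarrow1$.

\noindent\emph{Upper bound.}
The sets $\mathcal S^i\setminus\mathcal D^i$ are disjoint, since on the $i$th of them $Pf_i$ is the unique nearest projected codeword. They lie in the ball of radius $r+\epsilon$ about zero in $\cW$. If $\Delta\le\delta$, comparing volumes gives $M(1-\delta)\epsilon^N\le(r+\epsilon)^N$, which proves the bound.
\end{IEEEproof}

The lower bound uses nothing about the law of $\rz$ except that $\|\rz\|\le\epsilon$. It therefore also holds in $\cX$ itself, with $Pf=f\one_I$ and any probability law on the noise ball in place of normalized volume.

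\appendices

\section{Comparison with earlier proofs}
\label{a:compare}

Lim and Franceschetti~\cite{LF} truncate the prolate expansion using Kolmogorov $N$-widths. They show that the geometric mean of the retained eigenvalues tends to one, using~\cite{LW}, and quote~\cite{rogers63} for the covering. They bound the zero-error capacity by integrating a weight function in the manner of Blichfeldt~\cite{blichfeldt}. Three further theorems carry the results from the truncated space to $\BO$. None of these steps appears above. Their alternative derivation of the entropy, through the ellipsoid covering theorem of~\cite{DPP}, is not needed either. The two arguments in Theorem~\ref{t:delta}, on the other hand, are those of \cite[Theorem~2]{LF}.

Allard and B\"olcskei~\cite{AB} compute the entropy rate of the time-frequency limiting operator for arbitrary compact time and frequency sets in any dimension, a generality we do not attempt. They truncate its ellipsoid at two thresholds, use volume for the lower bound, and cover a ball for the upper bound. Theorem~\ref{t:entropy} has the same outline, and the saving lies in what supports it. Lemma~\ref{l:pulses} replaces the spectral decomposition, the asymptotics of the eigenvalue counting function, and the ellipsoids. Even Landau's economical method of counting eigenvalues~\cite{landau} needs the spectral theorem and two trace formulas. Lemma~\ref{l:cover} replaces the quoted covering estimate.

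The individual devices we use are classical. The pulse is a smooth square-root Nyquist pulse~\cite{nyquist}, known in wavelet theory as Meyer's scaling function~\cite{daubechies}. Sampling expansions were applied to entropy per unit time in~\cite{KT}, for the uniform norm and $\epsilon\to0$, and localized orthonormal bases have been used to estimate the eigenvalues themselves~\cite{israel}. Covering most of a set at random and then enlarging the balls is Rogers's method~\cite{rogers57,rogers63}; see also Wyner~\cite{wyner67}. Lemma~\ref{l:cover} is short because it tolerates a polynomial factor and a fixed loss in the radius. The inequality in Theorem~\ref{t:zero} is Blichfeldt's, and is also Lemma~2 of~\cite{LF}. The exponent it yields is that of Rankin's bound for spherical codes~\cite{rankin}, and related packing problems for vectors and waveforms were studied by Wyner~\cite{wyner65,wyner73}. Our contribution is to show that these elementary devices suffice for all three results.

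\section{Relationship with the truncated space}

Theorems~1--3 of~\cite{LF} state the same rates for the set $\BO'$ of signals spanned by the first $N=N_0+O(\log N_0)$ prolate functions, with volumes taken in the restriction of that span to $I$. These intermediate statements also follow from Section~\ref{s:proofs}.

By the max-min principle, the span of the first $m$ prolate functions maximizes $\min_{u\ne0}\|u\|/\|u\|_2$ among $m$-dimensional spaces of functions of bandwidth $\Omega$. Lemma~\ref{l:pulses}(a) therefore remains true with this span as $\cU$. For large $T$ we have $m\le N$, so $\ru\in\BO'$ and $P\ru=\ru\one_I$, and the lower bounds follow as before. The upper bounds use only that $\BO'$ is a closed convex subset of $\BO$ and that $N/N_0\to1$.

\section{Derivation of the exact $(\epsilon,\delta)$-capacity}
\label{a:exact}

The gap in Theorem~\ref{t:delta} closes once we use the fact that most of the noise ball is nearly orthogonal to the signal. The geometry is Shannon's~\cite{shannon}. Nothing in Section~\ref{s:proofs} depends on this refinement.

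\begin{theorem}
\label{t:exact}
For every $\epsilon>0$, $0<\delta<1$, and admissible family,
\[
\frac\Omega\pi\log\sqrt{1+\SNR}\le\bar C_\epsilon^\delta\le\kappa\frac\Omega\pi\log\sqrt{1+\SNR}.
\]
In particular, if $\kappa=1$, the limit defining $\bar C_\epsilon^\delta$ exists and equals $(\Omega/\pi)\log\sqrt{1+\SNR}$.
\end{theorem}

\begin{IEEEproof}
Keep the notation of the proof of Theorem~\ref{t:delta}, and fix $\eta>0$. Once $\mu+\nu<r$, the projection $P$ is injective on $\cU$, so $N\ge m\to\infty$. By rotational symmetry of $\rz$ in $\cW$,
\begin{equation}
\mathbb E\langle g,\rz\rangle^2\le\|g\|_2^2\,\epsilon^2/N\quad\text{for all }g\in L^2(\RR).
\label{e:moment}
\end{equation}

\noindent\emph{Lower bound.}
Since $m,N\to\infty$, scaling of volumes gives $\|\ru_1\|_2\to r$ and $\|\rz\|_2\to\epsilon$ in probability. By (\ref{e:moment}), also $\langle\ru_1,\rz\rangle\to0$ in probability. Hence
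\begin{equation}
\|\ry\|_2^2\ge E+\epsilon^2-\eta
\label{e:typical}
\end{equation}
with probability $1-o(1)$. Put $\gamma=E/(E+\epsilon^2)$, and take $T$ so large that $(\epsilon')^2\le\epsilon^2+\eta$. If (\ref{e:typical}) holds and $l$ is as in (\ref{e:error}), then
\begin{align*}
\|\ru_l-\gamma\ry\|_2^2
&=(1-\gamma)\|\ru_l\|_2^2+\gamma\|\ru_l-\ry\|_2^2\\
&\quad-\gamma(1-\gamma)\|\ry\|_2^2\\
&\le\gamma(\epsilon^2+2\eta).
\end{align*}
Applying (\ref{e:small}) with center $\gamma\ry$, we obtain
\[
\mathbb E\Delta\le o(1)+(M-1)q,\qquad
q=\Bigl(\frac{\epsilon^2+2\eta}{E+\epsilon^2}\Bigr)^{m/2},
\]
where the term $o(1)$ does not depend on $M$. For large $T$, some codebook of size $\lceil\delta/(2q)\rceil$ thus has $\Delta\le\delta$. Let $T\to\infty$, and then $\eta\downarrow0$ and $\theta\downarrow1$.

\noindent\emph{Upper bound.}
For any codeword $f_i$, the inequality $\|Pf_i+\rz\|^2>E+\epsilon^2+\eta$ forces $2\langle Pf_i,\rz\rangle>\eta$. By (\ref{e:moment}) and Chebyshev's inequality, this has probability at most $\xi=4E\epsilon^2/(N\eta^2)$, which tends to zero. Intersect the disjoint sets $\mathcal S^i\setminus\mathcal D^i$ with the ball of radius $\sqrt{E+\epsilon^2+\eta}$ about zero. If $\Delta\le\delta$, comparing volumes gives
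\[
M(1-\delta-\xi)\,\epsilon^N\le(E+\epsilon^2+\eta)^{N/2}.
\]
Let $T\to\infty$ and then $\eta\downarrow0$.
\end{IEEEproof}

\end{document}
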